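# When Is Cost-aware Viral Marketing Sub-linear? Tight Exponents in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Cost-aware Targeted Viral Marketing* (CTVM) asks for seed users, within a budget, who maximize the expected benefit of the influenced users. Under the Linear Threshold model, the BCT algorithm can solve it approximately without reading a dense network, but its running time grows with the number of seeds. We ask which prices allow sub-linear time for every budget. We assume $n$ users, $m\ge n$ edges, positive prices, and constant-time sampling of a live in-edge. For each fixed $\epsilon$ we give a $(1-1/e-\epsilon)$-approximation algorithm. Up to logarithmic factors, its worst-case time is: 1) $n^{1-\gamma}m^\gamma$ when prices are the $\gamma$-th power of the out-degree, $0\le\gamma\le1$, and every user is affordable; 2) $\min\{m,n^{3/2}\}$ for arbitrary prices, equal benefits and the customary weights $1/d_{in}$; 3) $m$ in general. We prove matching lower bounds for every constant approximation ratio. The exponent $3/2$ comes from a birthday theorem that needs no mixing assumption: any $n$-state Markov chain with transition probabilities at most $n^{-1/2}$ repeats a state within $O(\sqrt n\log^2n)$ expected steps.

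**Index Terms**—Viral Marketing, Sub-linear Algorithms, Birthday Problem

## 1 Introduction

An advertiser on a social network pays different prices for different seed users, and values some customers more than others. *Influence Maximization* (IM) ignores both differences. *Budgeted Influence Maximization* (BIM) models the prices, and *Targeted Viral Marketing* (TVM) models the benefits. Nguyen, Thai and Dinh [1] combined the two in the CTVM problem.

A notable claim of [1] is that its algorithm, BCT, is sub-linear on dense networks under the Linear Threshold (LT) model. The stated time is about $nk_{max}$, where $k_{max}$ is the largest size of a feasible seed set. This is quadratic when the budget covers many cheap users. The same paper tests prices proportional to the out-degree, to its square root and to its fourth root, and finds that the selected seeds largely overlap.

We ask whether the choice of prices affects *how much of the network must be read*. It does. When all users are affordable, these three schemes have worst-case complexities $m$, $\sqrt{nm}$ and $n^{3/4}m^{1/4}$, up to logarithmic factors. On dense networks with weights $1/d_{in}$, the problems IM, TVM, BIM and CTVM have exponents $1$, $1$, $3/2$ and $2$. Thus unequal prices and unequal benefits each allow sub-linear time, while their combination does not.

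We make the following contributions, summarized in Table 1.

- We design MSD (Multilevel Splitting with Damping), a $(1-1/e-\epsilon)$-approximation algorithm for CTVM under LT. For fixed $\epsilon$ and up to logarithmic factors, it spends on each affordable user the minimum of the user's in-degree, the user's price, and the work that BCT spends there (Theorem 1).
- We prove a birthday theorem for arbitrary Markov chains with small transition probabilities (Theorem 2). It shows that MSD solves BIM with weights $1/d_{in}$ in time $\tilde O(n^{3/2})$, for all positive prices and all budgets (Theorem 3).
- We prove matching query lower bounds for every constant ratio, even on acyclic networks (Theorem 4).

The results are asymptotic. The time of MSD is exponential in a power of $1/\epsilon$, and we make no claim about its practical speed.

TABLE 1: Worst-case time under LT, for fixed $\epsilon$ and up to logarithmic factors. An asterisk means that every user must be affordable.

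| Setting | Earlier upper bound | Upper and lower bound here |
|---|---|---|
| IM and TVM | $n$ for IM [8]; $nk_{max}$ [1] | $n$ |
| BIM, weights $1/d_{in}$ | $nk_{max}$ (\*) [1] | $\min\{m,n^{3/2}\}$ |
| CTVM, prices $d_{out}^{\,\gamma}$ (\*) | $nk_{max}$ [1] | $n^{1-\gamma}m^\gamma$ |
| CTVM | $nk_{max}$ (\*) [1] | $m$ |

**Related works.** Kempe et al. [2] formulated IM. Borgs et al. [3] introduced Reverse Influence Sampling (RIS), later refined in [4]. BIM was studied in [5], and RIS algorithms for unequal prices appear in [1], [6]. Their time bounds grow with the number of seeds.

For equal prices, Seddighin [7] and Zhang [8] recently removed this factor. Zhang also treats triggering models with local sampling costs, so we regard the $\tilde O(n)$ bound for IM as known. Spending part of the budget to cut samples short is an idea of [9] and [8]. Our damping step adapts it to obtain a separate bound at each user. Požar [10] estimates all marginal gains at once through heuristic surrogates, whereas we need guaranteed accuracy.

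Several other ingredients are borrowed. Our estimator is a form of the RESTART splitting method [11]. The concave relaxation and its rounding follow [12] and [13]. We handle expensive seeds by guessing marginal values and taking the cheapest user who attains them, as Ene and Nguyen do [14]. Degree-preserving edge switches are standard in query lower bounds [15].

Kim et al. [16] prove a birthday bound for chains with uniform stationary distribution, in terms of the mixing time. Schoenebeck et al. [17] compute the corresponding bound for LT on a clique. We know of no earlier bound that assumes only small transition probabilities.

**Organization.** Section 2 fixes the model. Section 3 describes MSD and Section 4 analyzes it. Section 5 gives the lower bounds, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Models and Problem Definitions

### 2.1 Model and Problem Definition

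A network $G=(V,E,c,b,w)$ has $n\ge2$ users and at most $m$ directed edges, where $m\ge n$. User $v$ has price $c(v)>0$, benefit $b(v)\ge0$ and in-degree $d(v)$. We scale prices so that the smallest is 1, and put $\Gamma=\sum_vb(v)$.

The weights satisfy $\sum_uw(u,v)\le1$. In the live-edge form of LT [2], each $v$ independently keeps at most one in-edge, choosing $(u,v)$ with probability $w(u,v)$. Let $\mathbb B(S)$ be the expected total benefit of the users reachable from $S$ along live edges.

**Definition 1** (CTVM [1]). *Given $G$ and a budget $B$, maximize $\mathbb B(S)$ subject to $c(S)\le B$.*

We denote the optimum by $\mathsf{OPT}$ and assume that it is positive. BIM is the case $b\equiv1$. A user is *affordable* if $c(v)\le B$, and then $\mathbb B(v)\le\mathsf{OPT}$. *Uniform weights* means $w(u,v)=1/d(v)$. *Degree prices with exponent $\gamma\in[0,1]$* means $c(v)=\max\{1,d_{out}(v)\}^\gamma$.

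A *query* takes unit time. It returns a price, a benefit, a degree, the $i$-th in- or out-edge of a user with its weight, the weight of a given pair, or a fresh sample of a user's live in-edge. As in [1], the last operation may use alias tables whose construction is not counted. Uniform weights need no tables. Operations on real numbers take unit time.

For failure probability $\delta$, the notation $\tilde O$ hides a factor $2^{\mathrm{poly}(1/\epsilon)}$ and fixed powers of $\log\frac{2nB\Gamma}{\delta\,\mathsf{OPT}}$. Note that $\Gamma/\mathsf{OPT}\le n$ if all users are affordable or all benefits are equal.

### 2.2 Reverse Sampling and a Concave Relaxation

For a substochastic matrix $P$, the *stopped walk* follows the Markov chain $P$ until it makes no move or is about to revisit a state. It begins with a given simple path $\omega$ with probability $P(\omega)$, the product of the entries along $\omega$.

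A *hyperedge* $\mathcal E$ is the set of users on a stopped walk that starts at $v$ with probability $b(v)/\Gamma$ and follows live edges backwards. Then $\mathbb B(S)=\Gamma\Pr[\mathcal E\cap S\ne\emptyset]$ [1, Lemma 2]. BCT draws about $k_{max}\Gamma/\mathsf{OPT}$ hyperedges, so it visits $v$ about $k_{max}\mathbb B(v)/\mathsf{OPT}$ times.

Write $x(A)=\sum_{v\in A}x_v$. We use the function

$$F(x)=\Gamma\,\mathbb E\big[1-e^{-x(\mathcal E)}\big],$$

which is concave and non-decreasing on $\mathbb R^V$. If $x$ is infinite on $S$ and zero elsewhere, then $F(x)=\mathbb B(S)$.

**Lemma 1.** *For finite $x\ge0$, a procedure $\mathrm{Round}(x)$ draws in time $O(n)$ a subset $S$ of the support of $x$ with $\Pr[S\cap A=\emptyset]\le e^{-x(A)}$ for all $A\subseteq V$. After removing at most one user, $S$ costs at most $c\cdot x$.*

In particular,

$$F(x)\le2\,\mathsf{OPT}\quad\text{if } x\ge0 \text{ is supported on affordable users and } c\cdot x\le B. \tag{1}$$

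## 3 MSD Approximation Algorithm

MSD maximizes $F$ using few gradient estimates. Splitting makes each estimate cheap at users of low degree, and damping makes it cheap at users of low price.

### 3.1 Benefit Estimation by Splitting

For $x\in[0,\infty]^V$, define a matrix $P$ on states $r$, $\bot$, and $v^-,v^+$ for $v\in V$. Its only nonzero entries are

$$P(r,v^-)=\frac{b(v)}\Gamma,\quad P(v^-,v^+)=e^{-x_v},\quad P(v^-,\bot)=1-e^{-x_v},\quad P(v^+,u^-)=w(u,v).$$

Let $\pi(s)$ be the probability that the stopped walk from $r$ visits $s$. Let $\psi(s)$ be the probability that it visits $s$ and never visits $\bot$. Then $F(x)=\Gamma\pi(\bot)$ and $\nabla_vF(x)=\Gamma\psi(v^+)$.

The *flow* $f_x(v)=\Gamma\pi(v^+)$ is non-increasing in $x$. It satisfies

$$\nabla_vF(x)\le f_x(v)\le\mathbb B(v),\qquad \sum_vx_vf_x(v)\le F(x). \tag{2}$$

The second inequality, for finite $x$, follows from $x_ve^{-x_v}\le1-e^{-x_v}$.

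Our estimator gives each state a *level* $\ell(s)\in\{0,\dots,J\}$, roughly $\log_2(1/\pi(s))$. The level of a path is that of its last state. Algorithm 1 starts from the path $(r)$ and makes extra attempts wherever the walk can enter rarer states.

**Algorithm 1** Split$(\omega)$

1. Record $\omega$ with weight $2^{-\ell(\omega)}$.
2. For each $j=\ell(\omega)+1,\dots,J$, launch $2^{j-\ell(\omega)}$ independent *$j$-excursions*.
3. A $j$-excursion continues the stopped walk with history $\omega$ as long as the new states have level at least $j$. Whenever its current path $\omega'$ has level exactly $j$, it calls Split$(\omega')$.

The stopped walk is not Markovian, but it has the following property, which controls the variance. Let $h(s,t)$ be the probability that the stopped walk from $s$ visits $t$.

**Lemma 2.** *For all states $r,s,t$, we have $h(r,s)h(s,t)\le h(r,t)$.*

**Lemma 3.** *Let $\rho\ge\mathsf{OPT}/n$ and $\eta\in(0,1)$. A procedure $\mathrm{Estimate}(x,\rho,\eta)$ returns nonnegative estimates of every $f_x(v)$ and $\nabla_vF(x)$ with error at most $\eta(f_x(v)+\rho)$, and of $F(x)$ with error at most $\eta(F(x)+\rho)$. Its time is*

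$$\tilde O\Big(\eta^{-2}\log(2/\delta')\sum_v\big(1+\min\{d(v),f_x(v)/\rho\}\big)\Big).$$

*The error and time bounds hold together with probability at least $1-\delta'$.*

Until Theorem 1, we assume that every call to Estimate succeeds.

### 3.2 Damping and Optimizing over Cheap Users

Take $1/\epsilon$ to be a sufficiently large integer. Suppose that we are given $M\ge\mathsf{OPT}$ and a budget $\beta\le B$ for the cheap users $U=\{v:c(v)\le2\epsilon\beta\}$. If $U$ is empty, all vectors in this subsection are zero. Otherwise put

$$c_0=\max\Big\{1,\frac{\epsilon\beta}{k_{max}}\Big\},\quad \tilde c(v)=\max\{c(v),c_0\},\quad R=\lceil\log_24n\rceil,\quad \lambda^*=\frac{24RM}{\epsilon\beta}.$$

**Algorithm 2** Damp$(M,\beta)$

1. Set $x_v=\epsilon\beta/(2n\tilde c(v))$ on $U$, and $x_v=0$ elsewhere.
2. Let $i\ge0$ be least with $2^i\lambda^*\ge\Gamma$. For $\lambda=2^i\lambda^*,\dots,2\lambda^*,\lambda^*$, set $A=U$ and repeat until $A$ is empty:
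   - obtain flows $\hat f$ from Estimate$(x,\lambda c_0,1/8)$;
   - remove from $A$ every $v$ with $\hat f(v)\le\lambda\tilde c(v)/2$;
   - double $x_v$ for all $v\in A$.
3. Return $x^0=x$.

**Lemma 4.** *Damp makes $\tilde O(1)$ calls to Estimate, and $\tilde c\cdot x^0\le\epsilon\beta$. For $v\in U$, we have $f_x(v)\le2\lambda\tilde c(v)$ throughout phase $\lambda$, and $f_{x^0}(v)\le\lambda^*\tilde c(v)$.*

Let $Y$ be the set of vectors $y\ge0$ supported on $U$ with $\tilde c\cdot y\le(1-3\epsilon)\beta$. Define the concave function

$$H(z)=\max_{y\in Y}F(x^0+z+y),\qquad z\in\mathbb R^V.$$

**Lemma 5.** *For $z\ge0$, we can compute $y(z)\in Y$ with $F(x^0+z+y(z))\ge H(z)-\epsilon^6M$. This takes $\tilde O(1)$ calls $\mathrm{Estimate}(x,\lambda^*c_0,\eta)$, with $x\ge x^0$ and $\eta=\epsilon^7/(120R)$, and $\tilde O(n)$ further time.*

### 3.3 MSD - The Main Algorithm

MSD reserves $p$ slots for expensive users. Slot $i$ holds a sub-probability vector $z^i$ on users, and $z$ denotes $\sum_iz^i$.

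**Algorithm 3** MSD

For $M=\Gamma,\Gamma/2,\Gamma/4,\dots$:

1. Branch over $p\in\{0,\dots,\epsilon^{-2}\}$ and over $\beta$, which is 0 or a power of $1+\epsilon$ in $[1,B]$. Compute $x^0=\mathrm{Damp}(M,\beta)$ and set $z^1=\dots=z^p=0$.
2. Repeat $\lceil\epsilon^{-5}\ln(2/\epsilon)\rceil$ times:
   - call Estimate$(x^0+z+y(z),M,\epsilon^3)$;
   - for each multiple $t$ of $\epsilon^3M$ in $[0,2M]$, list a cheapest affordable user with estimated gradient at least $t$, if there is one;
   - branch over all $p$-tuples $(s_1,\dots,s_p)$ of listed users, setting $z^i\leftarrow(1-\epsilon^5)z^i+\epsilon^5\mathbf 1_{s_i}$.
3. In each branch, generate $\tilde O(1)$ independent candidates. A candidate is $\mathrm{Round}(x^0+y(z))$ together with at most one user drawn independently from each $z^i$.
4. Estimate the benefit of each feasible candidate, with $\rho=M$ and $\eta=\epsilon$. If the largest estimate is at least $M/4$, return that candidate.

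## 4 Approximation and Complexity Analysis

### 4.1 Approximation Guarantee

**Lemma 6.** *If $M\ge\mathsf{OPT}$, then in some branch every candidate is feasible and has expected benefit at least $(1-1/e)\mathsf{OPT}-O(\epsilon)M$.*

*Proof.* Let $O$ be optimal. If $|O|\le\epsilon^{-2}$, put $O_1=O$, $O_2=\emptyset$ and $\beta=0$.

Otherwise, sort $O$ by decreasing price and cut its first $\epsilon^{-2}$ users into $1/\epsilon$ equal consecutive blocks. The events that $\mathcal E$ meets $O$ only in a given block are disjoint. Hence some block can be deleted at a loss of at most $\epsilon\,\mathsf{OPT}$. Let $O_1$ and $O_2$ be the users before and after that block. Choose $\beta$ with $\beta\le B-c(O_1)\le(1+\epsilon)\beta$.

Each user in $O_2$ costs at most the average price of the block, so $O_2\subseteq U$. Also $\tilde c(O_2)\le c(O_2)+\epsilon\beta\le(1+2\epsilon)\beta$, so $(1-5\epsilon)\mathbf 1_{O_2}\in Y$. In both cases, $z^*=\mathbf 1_{O_1}$ satisfies

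$$H(z^*)\ge(1-e^{-(1-5\epsilon)})(1-\epsilon)\mathsf{OPT}=(1-1/e-O(\epsilon))\mathsf{OPT}.$$

Write $O_1=\{o_1,\dots,o_p\}$ and $a=\epsilon^5$. In an iteration of Step 2, let $x=x^0+z+y(z)$ and $g=\nabla F(x)$. At affordable users, the estimates of $g$ have error at most $2\epsilon^3M$.

Follow the branch in which $s_i$ is listed for the estimate of $g_{o_i}$, rounded down to the grid. Then $c(s_i)\le c(o_i)$ and $g_{s_i}\ge g_{o_i}-5\epsilon^3M$. With $s=\sum_i\mathbf 1_{s_i}$,

$$\langle g,s-z^*\rangle\ge-5\epsilon M. \tag{3}$$

Let $\Delta$ be supported on affordable users, with $\|\Delta\|_1\le2pa\le2\epsilon^3$. Then

$$\Gamma\,\mathbb E[\Delta(\mathcal E)^2]\le\|\Delta\|_1\sum_v|\Delta_v|\,\mathbb B(v)\le4\epsilon aM.$$

Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, Lemma 5 gives

$$H(z+\Delta)\ge F(x+\Delta)\ge H(z)+\langle g,\Delta\rangle-5\epsilon aM. \tag{4}$$

Put $D=H(z^*)-H(z)$. Concavity gives $H(z+a(z-z^*))\le H(z)-aD$. Applying (4) to $\Delta=a(z-z^*)$ therefore yields $\langle g,z^*-z\rangle\ge D-5\epsilon M$.

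Now apply (4) to the actual step $\Delta=a(s-z)$ and use (3). The new gap is at most $(1-a)D+15\epsilon aM$. The initial gap is at most $2M$ by (1), so the final gap is at most $16\epsilon M$.

A candidate misses a set $A$ with probability at most

$$e^{-(x^0+y(z))(A)}\prod_i(1-z^i(A))\le e^{-(x^0+z+y(z))(A)}.$$

Its expected benefit is thus at least $H(z^*)-17\epsilon M$. Slot $i$ costs at most $c(o_i)$, and the rounded part costs at most $(1-2\epsilon)\beta+2\epsilon\beta$. The total is at most $c(O_1)+\beta\le B$. □

### 4.2 Time Complexity

Let $\bar c(v)=c(v)$ if $v$ is affordable, and $\bar c(v)=\infty$ otherwise.

**Theorem 1.** *For CTVM under LT in the model of Section 2.1, with probability at least $1-\delta$, MSD returns a feasible $(1-1/e-\epsilon)$-approximate seed set in time $\tilde O(W)$, where*

$$W=\sum_{v\in V}\Big(1+\min\Big\{d(v),\ \bar c(v),\ \frac{k_{max}\mathbb B(v)}{\mathsf{OPT}}\Big\}\Big).$$

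*Proof.* Allow total failure probability $\delta2^{-j}$ for the $j$-th value of $M$, and suppose $M\ge\mathsf{OPT}$. In the branch of Lemma 6, benefits lie in $[0,M]$. With probability at least $\epsilon$, a candidate's benefit is therefore at least its mean minus $\epsilon M$, and Step 3 finds such a candidate.

Step 4 has error at most $2\epsilon M$. So the candidate with the largest estimate has benefit at least $(1-1/e)\mathsf{OPT}-O(\epsilon)M$. If $M<2\,\mathsf{OPT}$, its estimate exceeds $M/4$. Thus $M$ never falls below $\mathsf{OPT}$. When MSD stops, $M\le5\,\mathsf{OPT}$. Rescaling $\epsilon$ gives the ratio.

There are $\tilde O(1)$ calls to Estimate, each with $1/\eta=\tilde O(1)$, and $\tilde O(n)$ other work. Every call has $\rho\ge M/k_{max}$, so (2) gives $f_x(v)/\rho\le k_{max}\mathbb B(v)/\mathsf{OPT}$. It remains to show that $f_x(v)/\rho\le2c(v)$ for affordable $v$.

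- If $\rho=M$, then $f_x(v)/\rho\le1$.
- If $\rho=\lambda c_0$ and $v\in U$, Lemma 4 gives $f_x(v)/\rho\le2\tilde c(v)/c_0\le2c(v)$.
- If $\rho=\lambda c_0$ and $v\notin U$, then $f_x(v)/\rho\le M/\lambda^*\le\epsilon\beta\le c(v)$.

Lemma 3 now gives the time bound. □

**Corollary 1.** *MSD takes time $\tilde O(m)$ in general and $\tilde O(n)$ for equal prices. For degree prices with exponent $\gamma$ and all users affordable, it takes time $\tilde O(n^{1-\gamma}m^\gamma)$.*

The last bound uses $\sum_vd_{out}(v)^\gamma\le n(m/n)^\gamma$, which is Jensen's inequality.

### 4.3 Arbitrary Prices with Equal Benefits

A user contributes much to $W$ only if both its degree and its influence are large. The next theorem limits how often this can happen.

**Theorem 2.** *Let $P$ be a substochastic matrix on $N\ge2$ states with all entries at most $1/D$. From any start, the expected number of states on the stopped walk is*

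$$O\Big(\sqrt N\log N+\frac ND\log^2N\Big).$$

Both terms are needed up to logarithms. The complete graph gives order $\sqrt N$, and a sequence of layers of width $D$ gives order $N/D$. The proof is in Appendix A.

**Theorem 3.** *For BIM under LT with uniform weights, any positive prices and any budget, MSD takes time $\tilde O(\min\{m,n^{3/2}\})$.*

*Proof.* Since $b\equiv1$, we have $\Gamma=n$ and $\mathsf{OPT}\ge k_{max}$. Let $V'=\{v:d(v)\ge\sqrt n\}$. Then

$$W\le n+n^{3/2}+\sum_{v\in V'}\mathbb B(v)=n+n^{3/2}+n\,\mathbb E|\mathcal E\cap V'|.$$

Run the reverse Markov chain without stopping at repeats, and observe it just after each move out of a user in $V'$. The observed sequence is a Markov chain with transition probabilities at most $n^{-1/2}$. If $\mathcal E$ contains $t$ users of $V'$, the first $t-1$ observed states are distinct. Theorem 2 gives $\mathbb E|\mathcal E\cap V'|=O(\sqrt n\log^2n)$. Finally, $W\le n+m$ always holds. □

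## 5 Lower Bounds

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $\gamma\in[0,1]$, and let $n\le m\le n^2$ with $n$ large. Consider acyclic LT networks with at most $n$ users and $m$ edges, uniform weights, degree prices with exponent $\gamma$, and all users affordable. Any algorithm that returns an $\alpha$-approximate feasible set with probability at least $2/3$ makes, in the worst case,*

1. *$\Omega(n^{1-\gamma}m^\gamma)$ queries for general benefits;*
2. *$\Omega(\min\{n^{1-\gamma}m^\gamma,n^{3/2}\})$ queries when $b\equiv1$.*

*Proof.* Put

$$C=\lceil90/\alpha\rceil,\qquad N_0=\Big\lfloor\frac n{C+6}\Big\rfloor,\qquad D=\Big\lfloor\min\Big\{\frac m{6N_0},\frac{N_0}{4C}\Big\}\Big\rfloor=\Theta(m/n).$$

If $D^\gamma<C$, we only need a bound of $\Omega(n)$. Hide a directed path on $C$ random users among isolated users, and take $B=1$. The algorithm must output a user on the path. With $Q$ queries it does so with probability at most $(2Q+1)C/n$.

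Assume now that $D^\gamma\ge C$. In case 1, let $a=\lfloor D^\gamma/C\rfloor$ and $L=1$. In case 2, let $a=L=\min\{\lfloor D^\gamma/C\rfloor,\lfloor\sqrt{N_0}\rfloor\}$. Put $t=\lfloor N_0/(La)\rfloor$ and $N=tLa\ge N_0/2$. The budget is $k=2D\le N/C$.

*Construction.*

- Make $t$ columns, each with layers $0,\dots,L$ of $a$ users. Each user of layer $i+1$ has a *main edge* to each user of layer $i$ in its column. There are $Na$ main edges.
- For each head $v$ of a main edge, add a user $\bar v$. For each tail $u$, add users $r_u,s_u$ and the edge $(s_u,r_u)$. Give each main edge $(u,v)$ a twin $(r_u,\bar v)$.
- Add $D$ padding users, each with an edge from every column user.
- Give every user benefit 1, and give each user of layer 0 an additional *audience* of benefit $Ca$. In case 1, add this amount to its own benefit. In case 2, give it edges to $Ca$ private leaves of benefit 1.

There are at most $(C+6)N\le n$ users and $6ND\le m$ edges. Column users cost at least $D^\gamma\ge Ca$, and each $s_u$ costs 1. No price exceeds $2D$.

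Independently, with probability $p=k/(Na)$, *switch* each main edge. A switch replaces $(u,v),(r_u,\bar v)$ by $(r_u,v),(u,\bar v)$ in the same list positions. Degrees and prices do not change, and each query reveals the status of at most one main edge.

*The optimum.* The total audience is $CNa/L$. Fix the list positions chosen by a reverse walk from the audience. They specify $L$ main edges, and the walk goes to $s_u$ if the first switched one is $(u,v)$. Since $pL\le1$, some edge among them is switched with probability at least $pL/2$.

Given that first switched edge, the total number $X$ of switches has mean at most $k+1$. Buy $s_u$ for the tails of $\min\{k,X\}$ random switched edges. The walk is then covered with probability at least $\mathbb E\frac k{k+X}\ge\frac13$. Hence

$$\mathbb E[\mathsf{OPT}]\ge\frac{CNa}L\cdot\frac{pL}2\cdot\frac13=\frac{Ck}6.$$

*The algorithm.* In an acyclic network, $\mathbb B(u)=b(u)+\sum_vw(u,v)\mathbb B(v)$. By induction, a user of layer $i$ has $\mathbb B(u)\le Ca+2(i+1)\le2Ca$, which is at most twice its price. If $X_u$ counts the switched edges with tail $u$, then $\mathbb B(\{r_u,s_u\})\le3+2CX_u$. So every feasible $S$ satisfies

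$$\mathbb B(S)\le3k+2C\sum_{u:\ S\cap\{r_u,s_u\}\ne\emptyset}X_u.$$

The sum involves at most $ka$ main edges. After $Q$ queries, the revealed edges contribute at most $pQ$ in expectation, and the unrevealed ones at most $pka$. Counting infeasible outputs as zero, the guarantee implies

$$\frac{2\alpha}3\cdot\frac{Ck}6\le3k+2C(pQ+pka)\le5k+\frac{2CkQ}{Na}.$$

Thus $Q\ge\alpha Na/36$, which proves both cases. □

**Remark.** The construction also works with budget $k=1$, except that some users become unaffordable. With $\gamma=1$, it gives instances with $k_{max}=1$ that need $\Omega(m)$ queries. The time bound for arbitrary prices in [1, Theorem 3] therefore requires an extra hypothesis, such as every user being affordable.

## 6 Conclusion

Under the LT model, prices determine how much of a network must be read to choose good seeds. We found the worst-case complexity, up to logarithmic factors, for degree prices with affordable users, for BIM with uniform weights, and for general CTVM. It remains open whether the logarithms in Theorem 2 can be removed.

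## Appendix A: A Birthday Theorem for Markov Chains

We first show that a long-lived chain with small Frobenius norm has many closed walks. The argument uses the positivity of the Poisson kernel, as in Turán's power-sum method.

**Lemma 7.** *Let $K$ be an $N\times N$ substochastic matrix with spectral radius below 1. Let $\nu\ne0$ be a sub-probability vector and put $\tau=\sum_{t\ge0}\nu^\top K^t\mathbf 1$. Then*

$$\tau\le12+6\sum_{t\ge1}\operatorname{tr}K^t+48\|K\|_F^2+48N/\tau^2.$$

*Proof.* Assume $\tau>12$. The nonnegative matrix $\tilde K=K+\mathbf 1\nu^\top/\tau$ fixes the positive vector $\sum_{t\ge0}K^t\mathbf 1$. So 1 is an eigenvalue of $\tilde K$, and all its eigenvalues lie in the closed unit disk.

For $|\xi|<1$ we have $\operatorname{Re}\frac{\xi^2}{1-\xi}\ge-4|\xi|^2$. This is immediate if $|\xi|\le1/2$. Otherwise, write the fraction as $\frac1{1-\xi}-1-\xi$ and use $\operatorname{Re}\frac1{1-\xi}\ge\frac12$.

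Put $S=\tau/4$ and $z=1-1/S$. We sum over the eigenvalues $\lambda$ of $\tilde K$ and use Schur's inequality $\sum|\lambda|^2\le\|\tilde K\|_F^2$:

$$\sum_{t\ge1}z^t\operatorname{tr}\tilde K^t\ge\sum_\lambda\operatorname{Re}\frac{(z\lambda)^2}{1-z\lambda}\ge S-2-8\|K\|_F^2-\frac{8N}{\tau^2}.$$

On the other hand, $\det(I-z\tilde K)=\det(I-zK)(1-\phi(z))$, where $\phi(z)=\tau^{-1}\sum_{t\ge1}z^t\nu^\top K^{t-1}\mathbf 1$. The coefficients of $\phi$ lie in $[0,1/\tau]$, so $\phi(z)\le1/4$ and $z\phi'(z)\le S/4$. Logarithmic differentiation gives

$$\sum_{t\ge1}z^t\operatorname{tr}\tilde K^t=\sum_{t\ge1}z^t\operatorname{tr}K^t+\frac{z\phi'(z)}{1-\phi(z)}\le\sum_{t\ge1}\operatorname{tr}K^t+\frac S3.$$

Comparing the two bounds proves the lemma. □

*Proof of Theorem 2.* Let $\mu(u)$ be the expected number of states on the stopped walk from $u$, and let $\mu^*\le N$ be its maximum. Put $\eta=1/(C\ln N)$ for a large absolute constant $C$, and $T=\eta\mu^*$. We may assume $T\ge4$.

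*Step 1: a long-lived chain that rarely repeats.* Let $K$ be $(1-1/T)P$ restricted to $\Omega=\{u:\mu(u)\ge\mu^*-T\}$. The $K$-chain $X_0,X_1,\dots$ is the $P$-chain, ended on leaving $\Omega$ or by an independent geometric clock of mean $T$. It does not stop at repeats. Put $\mathsf G=\sum_{t\ge1}K^t$. Its row sums are at most $T$.

Suppose that the $P$-chain from $u\in\Omega$ repeats a state before the clock rings with probability $\theta$. Forgetting the history when the clock rings can only lengthen a stopped walk. Hence $\mu^*-T\le\mu(u)\le T+(1-\theta)\mu^*$. It follows that

$$\Pr[\text{the $K$-chain repeats a state}]\le2\eta\quad\text{from every start.} \tag{5}$$

In particular, all entries of $\mathsf G$ are at most 2.

Now start from a maximizer of $\mu$, and let $\kappa$ be the expected number of terms of the $K$-chain. The clock ends it with probability $\kappa/T$. Otherwise the $P$-chain stops or leaves $\Omega$. Forgetting the history at that moment gives

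$$\mu^*\le\kappa+\frac\kappa T\mu^*+\Big(1-\frac\kappa T\Big)(\mu^*-T),$$

so $\kappa\ge T/2$. Some row of $\mathsf G$ therefore sums to at least $T/2-1\ge T/4$. By Cauchy–Schwarz,

$$\Phi:=\max_u\sum_x\mathsf G(u,x)^2\ge\frac{T^2}{16N}. \tag{6}$$

We may assume $\Phi\ge2$, since otherwise $T=O(\sqrt N)$. Let $Z=\max_u\sum_x\mathsf G(u,x)\mathsf G(x,x)$. This is the largest expected number of pairs $1\le i<j$ with $X_i=X_j$.

*Step 2: large $\Phi$ forces many such pairs.* Let $g=\mathsf G(u,\cdot)$ attain $\Phi$. For $p\in(0,2]$, put $A_p=\{x:g(x)\ge p\}$ and $\tau_p=g(A_p)$. Observe the chain from $u$ at its visits to $A_p$ after time 0. This gives a chain $K_p$ with expected length $\tau_p$, and $\sum_{t\ge1}\operatorname{tr}K_p^t=\sum_{x\in A_p}\mathsf G(x,x)$.

Let $e_x$ be the expected number of terms from a visit to $x$, inclusive, until the next visit to $A_p$, exclusive, or the end of the chain. Then $K_p(x,y)\le e_x/D$ and $\sum_{x\in A_p}g(x)e_x\le T$. Hence

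$$\|K_p\|_F^2\le\sum_{x\in A_p}\frac{e_x}D\le\frac T{pD}.$$

Also $|A_p|\le\tau_p/p$, so $48|A_p|/\tau_p^2\le7/\sqrt p$ whenever $\tau_p>7/\sqrt p$. In all cases, Lemma 7 gives

$$\tau_p\le12+6\sum_{x\in A_p}\mathsf G(x,x)+\frac{48T}{pD}+\frac7{\sqrt p}.$$

Integrate this over $[1/T,2]$, and use $\tau_p\le T$ for smaller $p$:

$$\Phi=\int_0^2\tau_p\,dp\le45+6Z+\frac{48T}D\ln2N. \tag{7}$$

*Step 3: rare repeats allow few such pairs.* For $v\in\Omega$, put $Y_v=\sum_{t\ge0}\mathsf G(v,X_t)$, and let $Y=\max_vY_v$. By Cauchy–Schwarz, $\mathbb EY_v\le2+\Phi\le2\Phi$ from every start. Expanding over ordered times and using the Markov property, as in Khas'minskii's lemma, gives $\mathbb EY_v^k\le k!(2\Phi)^k$.

Take $k=\lceil\ln(N/\eta)\rceil$. By Hölder's inequality and (5),

$$\mathbb E[Y;\ \text{a repeat occurs}]\le2k\Phi N^{1/k}(2\eta)^{1-1/k}\le4ek\eta\Phi.$$

Let $\sigma$ be the time of the first repeat. Every pair $i<j$ with $X_i=X_j$ has $j\ge\sigma$, and at most one has $j=\sigma$. Condition on the chain up to $\sigma$. The pairs with $i\le\sigma<j$ have expected number at most $\sum_{i\le\sigma}\mathsf G(X_\sigma,X_i)\le Y$. Those with $\sigma<i$ have expected number at most $Z$. Thus

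$$Z\le2\eta(1+Z)+4ek\eta\Phi.$$

For large $C$, this gives $Z\le1+\Phi/12$. By (7), $\Phi=O(1+(T/D)\log N)$. Then (6) gives $T=O(\sqrt N+(N/D)\log N)$, and $\mu^*=T/\eta$. □

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

Cap the coordinates of $x$ at 1. The product $\prod_{v\in A}(1-x_v)$ is then at most the original $e^{-x(A)}$.

While two coordinates $u,v$ are fractional, move along $\pm(\mathbf 1_u/c(u)-\mathbf 1_v/c(v))$ until one becomes integral. Choose the sign so that the move has mean zero. The cost is unchanged. The product is concave along this line, so its expectation does not increase. Finally, select the users with coordinate 1, and select the remaining fractional user, if any, with probability equal to its coordinate. □

### B.2 Proof of Lemma 2

Take simple paths $\omega_1$ from $r$ to $s$ and $\omega_2$ from $s$ to $t$. Let $y$ be the first state of $\omega_1$ that lies on $\omega_2$. Regroup their moves as

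$$\omega=\omega_1[r,y]\,\omega_2[y,t],\qquad\omega'=\omega_2[s,y],\qquad\omega''=\omega_1[y,s].$$

The path $\omega$ is simple, and $\omega'$ meets it only at $y$. The triple determines the pair and has the same product of weights.

For fixed $\omega$ and $\omega'$, the weights of the possible $\omega''$ sum to at most $h(y,s)\le1$. For fixed $\omega$, the weights of the possible $\omega'$ sum to at most the probability that the stopped walk from $s$ meets $\omega$, which is at most 1. The weights of the possible $\omega$ sum to at most $h(r,t)$. □

### B.3 Proof of Lemma 3

Put $q=\min\{1,\rho/\Gamma\}$. It suffices to estimate every $\pi(s)$ and $\psi(s)$, for $s\ne r$, within $\eta(\pi(s)+q)$. Call the levels *valid for $q$* if $r$ is the only state of level 0 and

$$1\le2^{\ell(s)}(\pi(s)+q)\le16\quad\text{for all } s.$$

We first assume that valid levels are given. The largest level then satisfies $2^J\le16/q$.

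*Mean.* Let $\omega$ be a simple path from $r$ of level at least $j\ge1$. A $j$-excursion can reach $\omega$ only from the longest prefix of $\omega$ with level below $j$. By induction on length, the expected number of $j$-excursions that reach $\omega$ is $2^jP(\omega)$. In particular, the expected weight recorded at $\omega$ is $P(\omega)$.

*Variance.* Fix a state $t\ne r$ and a $[0,1]$-valued function $\varphi$ that vanishes on paths not ending at $t$. Let $X$ be the weighted sum of $\varphi$ over all records. For a path $\omega$ of level $j$, define

$$\phi(\omega)=\sum_{\omega'}\varphi(\omega')\,P(\omega')/P(\omega),$$

where $\omega'$ ranges over the simple extensions of $\omega$ by zero or more states of level above $j$. By the same induction, Split$(\omega)$ and its descendants contribute $2^{-j}\phi(\omega)$ to $X$ in expectation.

Reveal the $j$-excursions in the order $j=1,\dots,J$. Given the earlier ones, they are independent. If an excursion $e$ calls Split on $\omega_1,\omega_2,\dots$, put $Z_e=\sum_i\phi(\omega_i)$. Orthogonality of martingale increments gives

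$$\operatorname{Var}X\le\sum_j2^{-2j}\,\mathbb E\sum_{j\text{-excursions } e}Z_e^2.$$

Suppose that $e$ has reached $\omega_i$, which ends at $s$. Cut each continuation to $t$ at its last state of level $j$. This shows that the conditional mean of $\sum_{i'\ge i}\phi(\omega_{i'})$ is at most $h(s,t)$. By Lemma 2 and validity,

$$h(s,t)\le\frac{\pi(t)+q}{\pi(s)+q}\le2^j(\pi(t)+q).$$

Since $Z_e^2\le2\sum_i\phi(\omega_i)\sum_{i'\ge i}\phi(\omega_{i'})$, we get $\mathbb EZ_e^2\le2^{j+1}(\pi(t)+q)\,\mathbb EZ_e$. The same cut gives

$$2^{-j}\,\mathbb E\sum_eZ_e=\sum_{\ell(\omega)=j}P(\omega)\phi(\omega)\le\pi(t).$$

Hence $\operatorname{Var}X\le2J(\pi(t)+q)^2$.

*Choice of $\varphi$.* For $\pi(t)$, take $\varphi=1$ on paths ending at $t$. For $\psi(t)$, first draw one independent move from every state. For $\omega$ ending at $t$, put $\varphi(\omega)=0$ if these moves lead from $t$ to $\bot$ without meeting an earlier state of $\omega$, and $\varphi(\omega)=1$ otherwise. Then $\mathbb EX=\psi(t)$. The conditional mean given the moves lies in $[0,\pi(t)]$, so the total variance is at most $3J(\pi(t)+q)^2$.

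The same moves serve all $t$. The states that they lead to $\bot$ form a tree. Run Split depth first, marking the states of the current path. Evaluating $\varphi$ is then a test for a marked proper ancestor. A prefix-sum structure on an Euler tour supports marks and tests in time $O(\log n)$.

*Time.* The expected number of successful steps is

$$\sum_s\sum_{1\le j\le\ell(s)}2^j\pi(s)=O(n).$$

It remains to charge the excursions that fail at their first step. Let $\deg(s)$ be the length of the list of moves out of $s$.

If $\deg(s)>2^{-\ell(s)}/q$, simulate every launch from $s$ with the sampler. Their expected number is at most $2^{J+1}\pi(s)\le32\pi(s)/q$. By validity, this is also $O(\deg(s))$.

Otherwise $\deg(s)\le1+\pi(s)/q$. Read the list and sort it by level. Using geometric skips, generate only the $j$-excursions whose first proposed state has level at least $j$. Their expected number is at most

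$$\sum_t2^{\ell(t)+1}\pi(s)P(s,t)\le32\deg(s),$$

because $\pi(s)P(s,t)\le\pi(t)$ by Lemma 2. One run therefore takes expected time $\tilde O(\sum_s(1+\min\{\deg(s),\pi(s)/q\}))$. This bound can be computed from the levels up to a constant.

Average groups of $\lceil30J/\eta^2\rceil$ runs. Abort a group, returning zeros, if it exceeds ten times its expected-time bound. Each group estimates a given quantity accurately with probability at least $4/5$. Medians of $O(\log(n/\delta'))$ groups give all the estimates. The states $r$, $\bot$ and $v^-$ contribute $O(n)$ to the sum above, so the time is as claimed.

*Finding the levels.* Work through $q'=2^iq$ in decreasing order, starting in $(1/2,1]$. At the start, level 1 for all $s\ne r$ is valid.

Given valid levels for $2q'$, estimate $\pi$ with $\eta=1/4$. Then $\hat\pi(s)+q'$ lies between $\frac12$ and $\frac32$ times $\pi(s)+q'$. For $s\ne r$, choose $\ell(s)$ with $2^{\ell(s)}(\hat\pi(s)+q')\in[4,8)$. These levels are valid for $q'$. There are $O(\log(2/q))$ stages, each within the final time bound, and we divide $\delta'$ among them. □

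### B.4 Proof of Lemma 4

The estimate at $v$ has error at most $(f_x(v)+\lambda\tilde c(v))/8$. So a user who leaves $A$ has $f_x(v)\le\lambda\tilde c(v)$, and one who stays has $f_x(v)>\lambda\tilde c(v)/3$. Flows are at most $\Gamma$ and only decrease, which gives the stated flow bounds.

Initially $\tilde c\cdot x\le\epsilon\beta/2$. While $\tilde c\cdot x\le\epsilon\beta$, (1) and (2) show that a doubling round adds cost

$$\sum_{v\in A}\tilde c(v)x_v\le\frac3\lambda\sum_vx_vf_x(v)\le\frac{6M}\lambda.$$

Up to $R$ rounds in every phase add at most $12RM/\lambda^*=\epsilon\beta/2$ in total. So the cost stays at most $\epsilon\beta$ as long as no phase exceeds $R$ rounds. A user doubled $R$ times would alone cost at least $2\epsilon\beta$. Hence every phase ends within $R$ rounds. □

### B.5 Proof of Lemma 5

Since $F$ is non-decreasing, we may take $y_v=(1-3\epsilon)\beta\,\xi_v/\tilde c(v)$, where $\xi$ is a distribution on $U$. By (2) and Lemma 4, the partial derivatives of $F(x^0+z+y)$ in $\xi$ lie in $[0,\Lambda]$, where $\Lambda=\beta\lambda^*=24RM/\epsilon$. Estimate supplies them within $2\eta\Lambda$, and we clip the estimates to $[0,\Lambda]$.

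For any $T$ gain vectors in $[0,\Lambda]^U$, exponential weights has average regret at most $\Lambda\sqrt{(\ln n)/(2T)}$ [18, Theorem 2.2]. Run it on the estimated derivatives for $T=\lceil\eta^{-2}\ln n\rceil$ rounds. The average regret for the true derivatives is at most $5\eta\Lambda=\epsilon^6M$. By concavity, the average iterate is within this amount of $H(z)$. □
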